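\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bq}{\boldsymbol{q}}

\title{Optimal Logarithmic Regret for Online Personalized Tutoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online tutor has to learn in which order to show teaching materials and when to give the final exam. For $Q$ materials, a feedback set $\cA$ and a gap $\Delta$, the eTutor algorithm of Tekin and van der Schaar has cumulative regret of order $|\cA|Q^2\Delta^{-2}\log n$ per context over $n$ students, measured against a best-first benchmark. We prove that the optimal coefficient of $\log n$ is of order $Q^2/\Delta^2+|\cA|Q/\Delta$, which is smaller by a factor of order $\min\{|\cA|,Q/\Delta\}$. The algorithm that attains it runs in polynomial time, is not told the gap, and allows scores and feedback to depend on a student's whole history. It can skip the costly confirmation of a decision to keep teaching whenever later gains would cover a mistake. A matching lower bound holds for every algorithm. Under an additional assumption, a second algorithm attains the minimax rate with no lower-order term.
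\end{abstract}

\begin{IEEEkeywords}
Online learning, intelligent tutoring systems, stopping rules, regret lower bounds.
\end{IEEEkeywords}

\section{Introduction}

A web-based course can adapt to each student. After every text or question it sees a response, and it may then show more material or move on to the exam. The value of these choices is revealed by a single exam score, so the system has to learn from earlier students. Every experiment it makes is paid for by a student who might have been taught better.

Tekin and van der Schaar \cite{etutor} formalized this problem. Their benchmark is the \emph{best-first} (BF) tutor, which knows all expected scores and looks one material ahead. Their Theorem~1, with failure probability $1/n$, bounds the average regret of their algorithm eTutor by
\begin{align}
R(n)=O\left(|\cX|\,\frac{|\cA|Q^2}{\Delta^2}\,\frac{\log (Qn)}{n}\right), \label{eq:old}
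\end{align}
where $\cX$ is the set of contexts and the gap $\Delta$ is an input. This bound pays $\Delta^{-2}\log n$ for every combination of context, step, feedback and material.

Most of these payments can be avoided. We give an algorithm, \emph{AuditTutor}, for which
\begin{align}
R(n)=O\left(|\cX|\left(\frac{Q^2}{\Delta^2}+\frac{|\cA|Q}{\Delta}\right)\frac{\log n}{n}+\frac{|\cX||\cA|Q^2}{\Delta^2n}\log\frac{|\cA|Q}{\Delta}\right), \label{eq:new}
\end{align}
and we prove that no algorithm improves the first term by more than a constant factor. Whenever \eqref{eq:old} is nontrivial, \eqref{eq:new} is of no larger order.

The saving has three sources: ($i$) the order of the materials is learned from pooled students; ($ii$) a decision to keep teaching is checked only until a mistake would be covered by later gains; ($iii$) the cost of checking a decision to stop against all the materials telescopes over the steps.

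\subsection{Related Work}

Table~\ref{tab:rel} lists the closest results. The successor of eTutor, FeedBAL \cite{emab}, does not need the gap. It assumes a known Markov state and observes the terminal rewards of all steps in an episode. Its analysis allows order $\Delta^{-2}\log n$ mistakes per step, state and action. With the last feedback as the state, this again gives the worst-case order \eqref{eq:old}.

A second line of work learns greedy sequences that have no feedback-dependent stopping. Lin, Li and Chen \cite{lin} prove upper and lower bounds that scale as $\Delta^{-2}\log n$, and Kong et al.\ \cite{kong} find the same scaling for Thompson sampling. Tajdini, Jain and Jamieson \cite{tajdini} study gap-free rates for submodular rewards. Our term $Q^2/\Delta^2$ is of this kind, and its lower bound uses their device of hiding a better sequence behind a slightly raised prefix. Our main contribution is the dependence on feedback and stopping.

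A third line competes with optimal policies under stronger structure. Examples are aggregated states with nearly constant optimal action values \cite{dong}, and stopping problems with independent, observed values \cite{wang}. Neither condition is assumed here.

Finding a candidate at low confidence and then verifying it follows Karnin \cite{karnin}. Our audits differ in that they may accept a wrong decision, and the proof shows that the accepted ones are jointly harmless. The second algorithm combines successive elimination \cite{evendar} with exponential weights under side observations \cite{alon}, analyzed through the mix loss as in \cite{rooij}. The nesting of observed prefixes is also exploited in \cite{wang}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Needs $\Delta$ & Scores observed & Coefficient of $\log n$ per context\\
\hline
eTutor \cite{etutor} & Yes & Final exam & $O(|\cA|Q^2/\Delta^2)$\\
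FeedBAL \cite{emab} & No & Every step & $O(|\cA|Q^2/\Delta^2)$\\
Theorem~\ref{thm:main} & No & Final exam & $O(Q^2/\Delta^2+|\cA|Q/\Delta)$\\
Any tutor (Theorem~\ref{thm:lower}) & Either & Final exam & $\Omega(Q^2/\Delta^2+|\cA|Q/\Delta)$\\
\hline
\end{tabular}
\caption{Worst-case cumulative regret against the best-first benchmark.}
\label{tab:rel}
\end{table}

\section{Formalism, Algorithms and Analysis}

We first recall the model and the benchmark, and then give the two algorithms and the lower bound. Logarithms are natural, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Problem Definition}

Students $i=1,\dots,n$, where $n\ge2$, arrive with a fixed sequence of contexts $x_i$ from a finite set $\cX$. There are $Q\ge2$ materials. The tutor shows distinct materials one at a time, and after each it receives a feedback from a finite set $\cA$. After some number $T\in\{1,\dots,Q\}$ of materials it gives the exam and sees a score $X\in[0,1]$.

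A \emph{history} $h$ lists the materials shown so far and the feedback to them. The laws of the next feedback and of the score are unknown, and may depend on the context and the entire history. Students respond independently of one another.

Each material costs $c\ge0$. We use the net score
\begin{align}
Y=\frac{X+c(Q-T)}{1+cQ}\in[0,1]. \notag
\end{align}
This affine rescaling of $X-cT$ enforces the convention of \cite{etutor} that one student contributes at most $1$ to the regret. Our algorithms treat the contexts separately, so we usually omit the context from the notation.

Let $g(h)$ be the expected net score when the exam is given at $h$. Let $y(h,q)$ be the expected net score when one more material $q$ is shown at $h$ and the exam follows.

\subsection{The Benchmark Tutor}

The \emph{options} at $h$ are the unused materials, with values $y(h,q)$, and, if $h$ is nonempty, the exam, with value $g(h)$. BF always takes the option of largest value. If $V^*_x$ is its expected net score in context $x$, the average regret of a tutor is
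\begin{align}
R(n)=\frac1n\sum_{i=1}^n\left(V^*_{x_i}-\E[Y_i]\right). \notag
\end{align}

\begin{assumption}\label{as:order}
Each context has an order $q^*_1,\dots,q^*_Q$ of the materials with the following property. At every history of positive probability whose materials are $q^*_1,\dots,q^*_t$, with $0\le t<Q$, the material $q^*_{t+1}$ maximizes $y(h,\cdot)$, and the best option exceeds every other option by at least $\Delta\in(0,1]$.
\end{assumption}

This is Assumption~1 of \cite{etutor} together with its gap condition. We include the teaching cost in the gap, since BF includes it in its decisions. We call the histories in Assumption~\ref{as:order} \emph{BF-ordered}. For a nonempty one of length $t$, define the \emph{drift} $d(h)=y(h,q^*_{t+1})-g(h)$. BF follows its order until the drift is negative or the materials run out.

For $t=1,\dots,Q-1$, the tutor is given a partition $\cS_t$ of the feedback sequences $\cA^t$ into \emph{cells of level $t$}, with $|\cS_t|$ nondecreasing in $t$. Let $\cS$ be the set of all cells and $S=|\cS|$. Then
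\begin{align}
(Q-t)|\cS_t|\le S,\qquad Q\le 2S. \label{eq:cells}
\end{align}

\begin{assumption}\label{as:sign}
In each context, the drift has the same sign on all BF-ordered histories in a cell.
\end{assumption}

We speak of \emph{go cells} and \emph{stop cells} according to whether this sign is positive or negative. Two partitions are of particular interest.
\begin{itemize}
\item \emph{Last-feedback cells} group sequences by their last symbol, so $S=|\cA|(Q-1)$. The proof in \cite{etutor} uses averages indexed by the last feedback as estimates of $g(h)$ and $y(h,q)$. It thus treats these values as constant on such cells, which implies Assumption~\ref{as:sign}.
\item \emph{Singleton cells} give $S=\sum_{t=1}^{Q-1}|\cA|^t$, and Assumption~\ref{as:sign} holds automatically.
\end{itemize}

The next example shows why a tutor should not insist on copying BF.

\begin{example}\label{ex}
Let $Q=3$ and let the feedback be constant. Suppose that the values of $g$ along the BF order are either $(\frac14,\frac14+\Delta,\frac34)$ or $(\frac14+2\Delta,\frac14+\Delta,\frac34)$, with $\Delta$ small. BF shows all three materials in the first case and only one in the second. With binary scores, separating the cases with error probability $1/n$ takes order $\Delta^{-2}\log n$ early exams, and each loses $\frac12$ in the first case. Yet showing all three materials is at least as good as BF in both cases.
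\end{example}

With feedback, many stop cells may lead to the same later gain. Each of them can look worth passing even though their total loss exceeds that gain. The algorithm has to avoid counting the gain more than once.

\subsection{AuditTutor}

To \emph{compare} two ways of finishing with a student, we choose one by a fair coin. We record $Z=2Y-1$ if it was the first and $Z=1-2Y$ if it was the second. Then $Z\in[-1,1]$, and its conditional mean is the difference between the two expected net scores. We use three comparisons:
\begin{itemize}
\item A \emph{probe with $q$} compares ``show $q$, then the exam'' with ``exam now''.
\item A \emph{duel} compares two materials, each followed by the exam.
\item A \emph{long probe} compares ``follow the base rule defined below, then the exam'' with ``exam now''.
\end{itemize}

For each context, AuditTutor makes a sequence of \emph{runs} with guesses $\gamma=\frac12,\frac14,\dots$ for the gap. An \emph{alarm} ends the current run, and the next run starts from scratch. A run uses the integers
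\begin{align}
L=\lceil\log(4QSn^2)\rceil,\quad B=\frac{16L}{\gamma},\quad \ell=\lceil4\log(QSB)\rceil,\quad
N_0=\frac{8\ell}{\gamma^2},\quad N_1=\frac{2B}{\gamma},\quad W=S^2B. \notag
\end{align}
Here $L$ is the high confidence level. The low confidence level $\ell$ grows only like $\log\log n$.

The run maintains a learned prefix $\hat q_1,\dots,\hat q_H$. The \emph{candidates} of a cell of level $t$ are the single material $\hat q_{t+1}$ if $t<H$, and all unused materials if $t=H$. For a cell $s$ and a candidate $q$, let $N_{s,q}$ and $\Sigma_{s,q}$ be the number and the sum of the screening and monitoring probes made at $s$ with $q$.

Each cell is labelled \emph{new}, \emph{ready}, \emph{trusted}, \emph{cleared} or \emph{closed}. All cells start as new. New and ready cells are called \emph{open}. Let $\cC$ be the set of trusted and cleared cells. The \emph{base rule} shows $\hat q_1,\hat q_2,\dots$ until the student's cell is outside $\cC$ or step $Q$ is reached. We call this point her \emph{exit}. Fig.~\ref{fig:alg} gives the rest of the algorithm.

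\begin{figure}[t]
\fbox{\begin{minipage}{0.96\columnwidth}
\textbf{Start.} Set $H=0$ and perform an order test at the empty history.

\smallskip
\textbf{Each later student} follows the base rule. If she reaches a cell that is being audited, the audit uses her. Otherwise she is treated according to her exit. At step $Q$ she takes the exam. At a closed cell she is monitored. At an open cell she takes the exam if an audit is in progress. If none is, she is used for screening at a new cell and for the order test at a ready cell.

\smallskip
\textbf{Screening.} Probe a candidate with $N_{s,q}<N_0$. As soon as all current candidates have $N_0$ probes, label the cell. If some candidate has $\Sigma_{s,q}\ge\gamma N_0/2$, the cell becomes ready when its level is $H$ and trusted when its level is lower. If all candidates have $\Sigma_{s,q}\le-\gamma N_0/2$, it becomes closed. Otherwise raise an alarm.

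\smallskip
\textbf{Order test} (one test shared by all ready cells). A match consists of $N_1$ duels and is decided by the sign of their sum. Play a knockout tournament among the unused materials. Its winner then plays a fresh match against every other unused material. If all its averages in these matches are at least $\gamma/2$, append it to the prefix and make all ready cells trusted. Otherwise raise an alarm. A sole remaining material is appended at once.

\smallskip
\textbf{Monitoring.} For the $v$th student monitored at $s$, probe a candidate with $\Sigma_{s,q}>-8\gamma^{-1}\log v$. If there is none, give the exam. Raise an alarm if a probe leaves $\Sigma_{s,q}>-\gamma N_{s,q}/2$.

\smallskip
\textbf{Waiting.} Outside audits, count the students who pass through a trusted cell. Reset the count after every open exit and every audit. When it reaches $W$, audit the trusted cell that these $W$ students visited most often.

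\smallskip
\textbf{Audit of $s$.} Make long probes at $s$ until their sum reaches $B$, and raise an alarm if $N_1$ of them do not suffice. Let $N_s$ be their number. Then make $N_s+N_0$ fresh probes at $s$ with its candidate. If their average is at least $\gamma/2$, the cell becomes cleared. Otherwise raise an alarm.
\end{minipage}}
\caption{One run of AuditTutor.}
\label{fig:alg}
\end{figure}

Within a run, $\cC$ only grows and closed cells stay closed. The labels do not change during an audit or during a \emph{waiting period}, which lasts from a reset of the count to the next reset or audit. A cell with a large later gain has a short audit, as Example~\ref{ex} suggests it should. The algorithm needs $O(QS)$ operations per student and $O(QS)$ counters per context.

\subsection{Regret Bound for AuditTutor}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:order} and~\ref{as:sign}, AuditTutor satisfies
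\begin{align}
nR(n)=O\left(|\cX|\left(\frac{Q^2}{\Delta^2}+\frac{S}{\Delta}\right)\log n+\frac{|\cX|QS}{\Delta^2}\log\frac{QS}{\Delta}\right). \notag
\end{align}
For last-feedback cells this gives \eqref{eq:new}.
\end{theorem}

We use the following standard facts \cite{ls}. If $Z_k\in[-1,1]$ have conditional means $\mu_k$, then for every real $\lambda$ the process
\begin{align}
\exp\Big(\lambda\sum_{k\le N}(Z_k-\mu_k)-\lambda^2N/2\Big) \label{eq:sm}
\end{align}
is a supermartingale. A nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$ (Ville's inequality). In particular, for either sign,
\begin{align}
\Prob\Big(\max_{N'\le N}\pm\sum_{k\le N'}(Z_k-\mu_k)\ge a\Big)\le e^{-a^2/(2N)}. \label{eq:az}
\end{align}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a context and a run, and condition on everything before the run. Put
\begin{align}
M=QSN_0+Q^2N_1. \notag
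\end{align}
There are at most $M$ screening probes and duels. There are at most $S$ audits, and each uses at most $2N_1+N_0\le M$ students. A monitoring probe requires $\gamma N_{s,q}/2\le-\Sigma_{s,q}<8\gamma^{-1}\log n$, so each pair $(s,q)$ receives at most $N_1$ of them. Hence audits and monitoring probes use at most $2SM$ students in total.

Steps 1--5 show that the expected regret of the run is $O(M+SB)$ for every $\gamma$. The initial order test costs at most $M$, and we leave its students out of these steps.

Imagine that each student's feedback to the whole BF order is drawn in advance. Let $h_t$ and $s_t$ be her history and cell at step $t$. Let $\tau^*$ be the step at which BF stops, and $\tau_\cC$ the step of her exit. Put $V(\cC)=\E[g(h_{\tau_\cC})]$. Call her \emph{marked} if the base rule takes her through a trusted cell or to an open exit. Given the current labels, define the following probabilities under the base rule:
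\begin{itemize}
\item $u$, of an open exit;
\item $z$, of an exit at a closed go cell;
\item $m_s$, of visiting the cell $s$;
\item $w$, of being marked.
\end{itemize}
For an audited cell $s$, let $\cC_s$, $u_s$ and $\bar m_s$ be the values of $\cC$, $u$ and $m_s$ during its audit. Its long probes are i.i.d., with a mean that we denote by $\alpha_s$. Its audit probes are i.i.d., with a mean that we denote by $d_s$.

\smallskip
\emph{Step 1: Failures.} A \emph{failure} is one of the following events.
\begin{itemize}
\item[(F1)] A material other than $q^*_{H+1}$ is appended.
\item[(F2)] An audit of $s$ starts although $u>wL/W$ or $m_s<w/(2S)$.
\item[(F3)] The long probes of an audit reach $B$ although $N_s\alpha_s<B/2$.
\item[(F4)] The sum of $\gamma N_s|d_s|$ over the cleared stop cells exceeds $L$.
\end{itemize}
We bound the probability that each is the first failure.

For (F1), the tournament winner must average at least $\gamma/2$ in a fresh match against $q^*_{H+1}$. The duels of this match have nonpositive means at every cell, by Assumption~\ref{as:order}. By \eqref{eq:az}, the probability is at most $e^{-N_1\gamma^2/8}=e^{-4L}$ per level.

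For (F2), the marked students in a waiting period are i.i.d. If $u>wL/W$, the first $W$ of them all avoid open exits with probability at most $e^{-L}$. The audited cell has at least $W/S$ visits. By Hoeffding's inequality, a given trusted cell with $m_s<w/(2S)$ gets that many with probability at most $e^{-W/(2S^2)}\le e^{-L}$. There are at most $n$ waiting periods.

For (F3), the sum exceeds its mean by at least $B/2$ within $N_1$ samples. This has probability at most $e^{-B^2/(8N_1)}=e^{-L}$ per audit.

For (F4), a stop cell has $d_s<0$. Given its long probes, it is cleared with probability at most
\begin{align}
\exp\big(-(N_s+N_0)(\gamma/2+|d_s|)^2/2\big)\le\exp(-\gamma N_s|d_s|). \notag
\end{align}
So the product of $\ind\{s\text{ is cleared}\}\exp(\gamma N_s|d_s|)$ over successive audits of stop cells is a nonnegative supermartingale. An unsuccessful audit ends the run. Ville's inequality therefore bounds the probability of (F4) by $e^{-L}$.

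In total, a failure has probability at most $(Q+n(S+1)+S+1)e^{-L}\le1/n$. The students of the run who arrive after it contribute at most $1$ to the expected regret. In Steps 2--5 we consider only students who arrive before any failure, and $\sum_i$ is a sum over them. In the absence of (F2) and (F3),
\begin{align}
u_s\le\frac{\gamma\bar m_s}{8S}\ \text{ for audited }s,\qquad
\alpha_s\ge\frac{B}{2N_s}\ge\frac\gamma4\ \text{ for cleared }s. \label{eq:audit}
\end{align}

\smallskip
\emph{Step 2: The cleared stop cells are jointly harmless.} We claim that
\begin{align}
V^*-V(\cC)\le u+z+\sum_{s\text{ trusted stop cell}}m_s. \label{eq:credit}
\end{align}
Define the gain collected after BF has stopped, and the loss at a stop cell $s\in\cC$, by
\begin{align}
G(\cC)=\E\sum_{\tau^*\le t<\tau_\cC}\max\{d(h_t),0\},\qquad
D_s(\cC)=\E\sum_{t<\tau_\cC}\ind\{s_t=s\}\,|d(h_t)|. \notag
\end{align}
The process $g(h_t)-\sum_{1\le k<t}d(h_k)$ is a martingale, and stop cells occur only at steps $t\ge\tau^*$. The event $\tau_\cC<\tau^*$ has probability at most $u+z$, and the loss on it is at most $1$. Optional stopping on the complementary event gives
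\begin{align}
V^*-V(\cC)\le u+z+\sum_{s\in\cC\text{ stop cell}}D_s(\cC)-G(\cC). \label{eq:dec}
\end{align}
For a trusted stop cell we use $D_s(\cC)\le m_s$.

Now let $s$ be a cleared stop cell of level $t$. A student who visits $s$ has $\tau^*\le t$, and $G$ is monotone in $\cC$. Thus
\begin{align}
\bar m_s\alpha_s=\E\Big[\ind\{s_t=s,\ t<\tau_{\cC_s}\}\sum_{t\le k<\tau_{\cC_s}}d(h_k)\Big]\le G(\cC_s)\le G(\cC). \notag
\end{align}
If $\tau_\cC>\tau_{\cC_s}$, then the exit cell of $\cC_s$ joined $\cC$ later, so it was open during the audit. Together with \eqref{eq:audit}, this gives
\begin{align}
D_s(\cC)\le\bar m_s|d_s|+u_s
\le\bar m_s\alpha_s\Big(\frac{2N_s|d_s|}{B}+\frac1{2S}\Big)
\le G(\cC)\Big(\frac{2N_s|d_s|}{B}+\frac1{2S}\Big). \notag
\end{align}
Since (F4) has not occurred, the factors in parentheses add up to at most $2L/(\gamma B)+\frac12=\frac58$. Substituting in \eqref{eq:dec} proves \eqref{eq:credit}.

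The conditional regret of a student is $V^*-V(\cC)$ plus the expected loss caused by departing from the base rule to make a comparison. Screening probes and duels cause a total loss of at most $M$. It remains to sum \eqref{eq:credit} and to bound the losses caused by audits and monitoring.

\smallskip
\emph{Step 3: Open exits.} Outside audits, each open exit is a screening probe or a duel. The audit of $s$ lasts at most $M/\bar m_s$ students in expectation. By \eqref{eq:audit} it contributes at most $M/S$ to $\E\sum_iu$. Hence
\begin{align}
\E\sum_iu\le2M. \label{eq:open}
\end{align}

\smallskip
\emph{Step 4: Wrong labels.} A \emph{mislabel} occurs when screening closes a go cell, or makes a stop cell ready or trusted. At a go cell, the BF material is a candidate and its probes have positive means. At a stop cell, all probes have negative means. By \eqref{eq:az}, a mislabel occurs before any failure with probability at most
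\begin{align}
\varepsilon:=QSe^{-N_0\gamma^2/8}=QSe^{-\ell}\le(QSB)^{-3}. \notag
\end{align}

Condition on the past at the first mislabel. At most $M+S+1\le2M$ waiting periods remain, each with at most $W$ marked students. During an audit $w\le2S\bar m_s$, so the audit has at most $2SM$ marked students in expectation. The expected number of later marked students is thus at most $2MW+2S^2M\le3S^2BM$.

The last sum in \eqref{eq:credit} is zero before a mislabel and at most $Sw$ after it. Its expected total is therefore at most $3\varepsilon S^3BM\le M$. The expected number of students used by audits or monitoring probes after a mislabel is at most $2\varepsilon SM\le M$. This also bounds the loss that those comparisons cause.

Next consider a closed go cell $s$, and let $q$ be its BF material. By \eqref{eq:sm}, the process $\exp(-\gamma\Sigma_{s,q}/2-\gamma^2N_{s,q}/8)$, followed from the first screening probe, is a supermartingale. If the $v$th student monitored at $s$ is not probed, then
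\begin{align}
-\Sigma_{s,q}\ge\max\{\gamma N_{s,q}/2,\ 8\gamma^{-1}\log v\}. \notag
\end{align}
The supermartingale is then at least $\exp(-\gamma\Sigma_{s,q}/4)\ge v^2$, which has probability at most $v^{-2}$. A student whose base exit is a closed go cell is either unprobed in this way, or is used by an audit or a monitoring probe after a mislabel. Hence $\E\sum_iz\le2S+M$.

\smallskip
\emph{Step 5: Audits and monitoring with correct labels.} Call a student \emph{clean} if she arrives before any failure or mislabel. For clean students $\cC$ contains only go cells, so $\tau_\cC\le\tau^*$ and $\alpha_s\ge d_s>0$.

In an audit, a long probe loses $\alpha_s/2$ in expectation and a probe loses $\alpha_s-d_s/2\le\alpha_s$. The sum of the long probes never exceeds $B+1$. So, given the start of the audit, optional stopping gives $\alpha_s\E[N_s]\le B+1$. The audits therefore cost at most $S(2B+2+N_0)$.

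Monitoring of clean students takes place at stop cells. There the expected loss of a probe is $-\frac12$ times its mean. Suppose that the last clean monitoring probe of $(s,q)$ is made on the $v$th student monitored at $s$. Since $\Sigma_{s,q}<0$ after screening, these probes sum to at least $-1-8\gamma^{-1}\log v$. By optional stopping, their expected loss is at most
\begin{align}
1+4\gamma^{-1}\E[\log v], \label{eq:mon}
\end{align}
where we set $v=1$ if there is no such probe. For the at most $S$ pairs in which $q$ is the BF material we use $v\le n$, and obtain $O(SB)$ in total.

Any other material is a candidate at level $t$ only while $H=t$. Let $\nu_t$ be the expected number of clean students who arrive while $H=t$, and let $n_t$ be the number of them who exit at level $t$. Then $v\le1+n_t$ in \eqref{eq:mon}. Put $p_t=\max\{\Prob(\tau^*\ge t),1/n\}$. Since $\tau_\cC\le\tau^*$, we have $\E[n_t]\le p_t\nu_t$.

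While $H=t$, a clean student with $\tau^*\ge t+1$ exits at a go cell, which must be open. So \eqref{eq:open} and $\nu_t\le n$ give $p_{t+1}\nu_t\le2M$. By Jensen's inequality,
\begin{align}
\sum_{t=1}^{Q-1}\E[\log(1+n_t)]\le\sum_{t=1}^{Q-1}\log\frac{3Mp_t}{p_{t+1}}\le Q\log(3M)+\log n. \notag
\end{align}
By \eqref{eq:cells}, each level has at most $S$ pairs $(s,q)$. Their total cost is thus $O(QS\gamma^{-1}\log(3M)+S\gamma^{-1}\log n)$. This is $O(M+SB)$, because $\log(3M)=O(\ell)$.

Combining Steps 1--5, the expected regret of the run is $O(M+SB)=O(\psi(\gamma))$, where
\begin{align}
\psi(\gamma)=\frac{Q^2L}{\gamma^2}+\frac{SL}{\gamma}+\frac{QS}{\gamma^2}\log\frac{QSL}{\gamma}. \notag
\end{align}

\smallskip
\emph{Step 6: Alarms are unlikely when $\gamma\le\Delta$.} The labels and the prefix stay correct, and no alarm is raised, until one of the following events occurs. We bound the probability that each comes first.
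\begin{itemize}
\item The screening probes of a go cell with its BF material average less than $\gamma/2$, or the probes of its audit do. Their means are at least $\gamma$, so each event has probability at most $e^{-\ell}$.
\item A stop cell has $\Sigma_{s,q}>-\gamma N_{s,q}/2$ at some time with $N_{s,q}\ge N_0$. The means are at most $-\gamma$, so \eqref{eq:sm} with $\lambda=\gamma/2$ then exceeds $e^{\gamma^2N_0/8}=e^\ell$. This has probability at most $e^{-\ell}$ per pair.
\item The BF material averages less than $\gamma/2$ in a match. Duels take place at go cells or at the empty history, where its advantage is at least $\gamma$. This has probability at most $e^{-4L}$ per match.
\item The long probes of an audit fail to reach $B$. Since $N_1\alpha_s\ge2B$, this has probability at most $e^{-B^2/(2N_1)}=e^{-4L}$.
\end{itemize}
The probability of an alarm is therefore at most $2QSe^{-\ell}+(Q^2+S)e^{-4L}\le1/16$.

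\smallskip
\emph{Step 7: Summing over runs.} Let $\gamma_*\in[\Delta/2,\Delta]$ be the first guess that is at most $\Delta$. The earlier runs cost $O(\psi(\gamma_*))$ in total, since $\psi(2\gamma)\le\psi(\gamma)/2$. The run with guess $2^{-k}\gamma_*$ is reached with probability at most $16^{-k}$, and $\psi(2^{-k}\gamma_*)\le(k+1)4^k\psi(\gamma_*)$. So the regret of the context is $O(\psi(\Delta))$.

Finally, $\log L\le L\Delta/Q+\log(Q/\Delta)$ and $L=O(\log n+\log(QS))$. Using these bounds and $Q\le2S$, and summing over the contexts, proves the theorem.
\end{IEEEproof}

If $n$ is unknown, one can restart the algorithm with horizons $2^{2^k}$, $k\ge0$. This preserves the order of the first term and multiplies the second by the number of restarts, which grows like $\log\log n$.

\subsection{A Regret Bound Without the Additive Term}

The second term in Theorem~\ref{thm:main} can be removed at the price of more computation and one more assumption.

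\begin{assumption}\label{as:strong}
In each context, $g$ takes a single value $g_s$ on the BF-ordered histories of each cell $s$. Moreover, at every BF-ordered history, including those where BF stops, the value of the BF material exceeds that of every other unused material by at least $\Delta$.
\end{assumption}

The first condition is the one used implicitly in \cite{etutor}. The second is additional. Put $b(N)=\sqrt{2L/N}$. For each context, the algorithm \emph{WeightTutor} has two phases.

The first phase learns the order one step at a time, ignoring the feedback. In round $N$ of a step, each surviving material is shown to one student, after the learned prefix and before the exam. A material is dropped when its average is more than $b(N)$ below the best surviving average. The last survivor is appended to the prefix.

In the second phase all cells start \emph{undecided}. A set $U\subseteq\cS$ defines a rule: follow the learned order until reaching an undecided cell in $U$, a cell decided as stop, or step $Q$. In the first case make a probe with the next material, and otherwise give the exam.

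Each probe also records $Z'=\frac12+(2Y-1)\ind\{\text{exam now}\}$, whose mean is $g_s$. After $N$ probes, the \emph{index} of a cell is the average of $Z'$ plus $b(N)$, clipped to $[0,1]$. The initial index is $1$. When the average of $Z$ exceeds $b(N)$ in absolute value, the cell is decided as go or stop according to its sign.

Let $\tau_i(U)$ be the step at which rule $U$ ends for student $i$. Its loss $f_i(U)$ is one minus the index if it ends at an undecided cell. Otherwise it is $1-Y$, where $Y$ is the net score of an exam at step $\tau_i(\emptyset)$. The tutor uses $U_i=\emptyset$ with probability $1/n$, and otherwise draws $U_i$ from
\begin{align}
\pi_i(U)\propto\exp\Big(-\eta_i\sum_{j<i}\hat f_j(U)\Big),\qquad
\eta_i=\sqrt{\frac{S}{L(4S+K_{i-1})}},\qquad
\hat f_i(U)=\frac{f_i(U)\,\ind\{\tau_i(U)\le\tau_i(U_i)\}}{\rho_i(\tau_i(U))}. \notag
\end{align}
Here students are numbered within the phase, and $K_i$ is the number of probes among the first $i$. The quantity $\rho_i(t)$ is the probability, over the draw of $U_i$, that $\tau_i(U_i)\ge t$ on this student's feedback. The estimate $\hat f_i$ depends only on what the tutor observes.

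\begin{theorem}\label{thm:weights}
Under Assumptions~\ref{as:order}--\ref{as:strong}, WeightTutor satisfies
\begin{align}
nR(n)=O\left(|\cX|\left(\frac{Q^2}{\Delta^2}+\frac S\Delta\right)\log(QSn)\right). \notag
\end{align}
\end{theorem}

\begin{IEEEproof}
Fix a context. By Hoeffding's inequality, all averages in the first phase are within $b(N)/2$ of their means, except with probability $2Q^2ne^{-L}\le1/n$. Then the BF material is never dropped, and every other material is dropped once $2b(N)<\Delta$. So the first phase costs $O(Q^2L/\Delta^2)$, and we may assume that it finds the BF order.

Let $\mathcal G$ be the event that, for all cells and all $N$, the averages of $Z$ and $Z'$ are within $b(N)$ of the averages of their conditional means. By \eqref{eq:az}, $\Prob(\mathcal G^c)\le4Sne^{-L}\le1/n$. On $\mathcal G$ all decisions are correct, and each index lies in $[g_s,g_s+2b(N)]$.

The drifts in a cell have one sign. So on $\mathcal G$, a cell that is still undecided after $N$ probes satisfies $N\Delta\le\sum|d(h)|\le2Nb(N)$, where the sum is over those probes. Each cell thus gets at most $9L/\Delta^2$ probes. Over these probes, both $\sum|d(h)|$ and the total excess of the index over $g_s$ are $O(L/\Delta)$.

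Let $U^*$ be the set of stop cells. While the inequalities defining $\mathcal G$ hold, rule $U^*$ ends where BF stops, and the conditional mean of $1-f_i(U^*)$ is at least $V^*$. The tutor earns $1-f_i(U_i)$ when it does not probe. When it probes at $h$, it earns $g_s+d(h)/2$ in expectation. The regret of the second phase is therefore at most
\begin{align}
\E\sum_i\big(f_i(U_i)-f_i(U^*)\big)+O(SL/\Delta). \label{eq:red}
\end{align}

Define
\begin{align}
\mu_i=-\frac1{\eta_i}\log\sum_U\pi_i(U)e^{-\eta_i\hat f_i(U)},\qquad
\Phi_i(\eta)=-\frac1\eta\log\Big(2^{-S}\sum_Ue^{-\eta\sum_{j\le i}\hat f_j(U)}\Big). \notag
\end{align}
Then $\mu_i=\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)$. The rates $\eta_i$ are nonincreasing, and $\Phi_i$ is nonincreasing in $\eta$ by the power mean inequality. If $K$ is the final number of probes, telescoping gives
\begin{align}
\sum_i\mu_i\le\sum_i\hat f_i(U^*)+\sqrt{SL(4S+K)}. \label{eq:mix}
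\end{align}
We have $\eta_i\le\frac12$, and $e^x\le1+x+x^2$ for $x\le1$. So for every $a\in[0,2]$,
\begin{align}
\sum_U\pi_i(U)\hat f_i(U)-\mu_i\le\eta_i\sum_U\pi_i(U)\big(\hat f_i(U)-a\big)^2. \label{eq:var}
\end{align}

Condition on the past, on the student's feedback to the whole order, and on her potential score at step $\tau_i(\emptyset)$. Then $\hat f_i$ is unbiased for $f_i$, and a probe occurs with probability $\sigma_i=1-\rho_i(\tau_i(\emptyset))$.

If $\sigma_i\le\frac12$, then $\hat f_i\le2$, and we take $a=\hat f_i(\emptyset)$. Only rules that end before $\tau_i(\emptyset)$ contribute to \eqref{eq:var}, and their $\pi_i$-mass is at most $2\sigma_i$. So \eqref{eq:var} is at most $8\eta_i\sigma_i$.

If $\sigma_i>\frac12$, we take $a=0$. Since $\rho_i(\tau_i(\emptyset))\ge1/n$, the expectation of \eqref{eq:var} is at most
\begin{align}
2\eta_i\sum_{t\le\tau_i(\emptyset)}\frac{\rho_i(t)-\rho_i(t+1)}{\rho_i(t)}\le2\eta_i(1+\log n). \notag
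\end{align}

In both cases the expectation is at most $4L\eta_i\sigma_i$. Moreover, $\E\sum_i\eta_i\sigma_i$ is the expected sum of $\eta_i$ over the probes, which is at most $2\E\sqrt{SK/L}$. The forced use of $\emptyset$ costs at most $1$ in total. With \eqref{eq:mix}, the first term of \eqref{eq:red} is at most $1+9\E\sqrt{SL(4S+K)}$. This is $O(SL/\Delta)$, because $K\le9SL/\Delta^2$ on $\mathcal G$ and $K\le n$ always.
\end{IEEEproof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $|\cA|\ge3$, $cQ\le1/8$ and $\Delta\le1/64$, and let the contexts arrive cyclically. Take last-feedback cells, or take singleton cells and assume $Q\Delta\le1/4$. If $n\ge(|\cX|QS/\Delta)^Ce^{CQ\Delta}$, then every tutor, even one that knows $\Delta$ and $n$, has
\begin{align}
nR(n)=\Omega\left(|\cX|\left(\frac{Q^2}{\Delta^2}+\frac S\Delta\right)\log n\right) \notag
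\end{align}
on some instance that satisfies Assumptions~\ref{as:order}--\ref{as:strong}.
\end{theorem}

\begin{IEEEproof}
It suffices to prove the two terms separately. Each construction has a null instance $0$ and alternatives $1,\dots,J$. An alternative changes the scores in one context only. The feedback process is the same in all these instances and does not depend on the materials, so we draw it in advance.

We specify values $g\in[\frac14,\frac34]$ and use Bernoulli scores with mean $(1+cQ)g-c(Q-t)\in[\frac18,\frac78]$ at step $t$. For Bernoulli laws, $\mathrm{KL}(r,r')\le(r-r')^2/(r'(1-r'))$. Hence changing $g$ by $\delta$ gives a divergence of at most $12\delta^2$ per exam.

The \emph{loss} of a student is the value of $g$ at BF's exam minus its value at the tutor's exam. The expected total loss $R_j$ in instance $j$ is the cumulative regret. The tutor's \emph{plan} for a student is the deterministic strategy fixed by the earlier observations and the tutor's random seed. We will verify three properties, with parameters $\kappa,\beta\in(0,1]$.
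\begin{itemize}
\item[(a)] Losses are nonnegative in every instance.
\item[(b)] The law of each exam is changed by at most one alternative, and the divergence is at most $\kappa$ times the loss of that exam under the null.
\item[(c)] For each $j$ there is a set $E_j$ of plans for the changed context. Plans in $E_j$ have expected loss at least $\beta$ under the null. All other plans have expected loss at least $\beta$ under $j$.
\end{itemize}

Let $\mathrm{KL}_j$ be the divergence between the laws of the whole interaction under $0$ and under $j$. The chain rule, (a) and (b) give $\sum_j\mathrm{KL}_j\le\kappa R_0$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls} states that $\Prob_0(E)+\Prob_j(E^c)\ge\frac12e^{-\mathrm{KL}_j}$ for every event $E$. We apply it to the plan for each student of the changed context. There are at least $n/(2|\cX|)$ such students, so
\begin{align}
R_0+R_j\ge\frac{n\beta}{4|\cX|}e^{-\mathrm{KL}_j}. \notag
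\end{align}
Put $\xi=\kappa\max_{0\le j\le J}R_j/J$. Some alternative has $\mathrm{KL}_j\le\xi$, and so $e^{2\xi}\ge\xi e^\xi\ge n\beta\kappa/(8|\cX|J)$. Hence
\begin{align}
\max_jR_j\ge\frac{J}{4\kappa}\log n\qquad\text{whenever}\quad n\ge\Big(\frac{8|\cX|J}{\beta\kappa}\Big)^2. \label{eq:lb}
\end{align}
Number the materials $1,\dots,Q$. Put $\theta=16\Delta\le\frac14$, so that $(1-\theta)^Q\ge e^{-32Q\Delta}$.

\smallskip
\emph{The order term.} At each step $t<Q$, independently, the feedback is $1$ with probability $\theta$ and $0$ otherwise. At step $Q$ it is the opposite of the previous feedback. Let $\tau\le Q$ be the step of the first $1$, and put $\zeta=\Delta^2/Q$.

The value $g$ depends on the material sequence $\bq$, of length $t$, and on the last feedback. Under the null, $g(\bq,0)=\frac38$ if the last material of $\bq$ was the smallest one available, and $g(\bq,0)=\frac38-4\Delta$ otherwise. Also
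\begin{align}
g(\bq,1)=\tfrac34-\zeta t-\zeta\,\ind\{\bq\ne(1,\dots,t)\}. \notag
\end{align}
There is one alternative for each context and each sequence $\boldsymbol b=(1,\dots,k-1,q)$ with $1\le k<q\le Q$. For all $\bq$ that begin with $\boldsymbol b$, it raises $g(\bq,0)$ by $8\Delta$ and $g(\bq,1)$ by $2\zeta$. Thus $J=|\cX|Q(Q-1)/2$. In all instances $g(\cdot,0)\le\frac12$ and $0.74\le g(\cdot,1)\le\frac34$.

The BF order is $1,\dots,Q$ under the null. Under the alternative it is $\boldsymbol b$ followed by the other materials in increasing order. Whenever there is a choice, the BF material leads by at least $4\Delta(1-\theta)-2\zeta\ge\Delta$. Along the BF order $g(\cdot,0)$ is nondecreasing, so the drift after a $0$ is at least $0.24\,\theta\ge\Delta$. The drift after a $1$ is at most $\frac9{16}-0.74<-\Delta$. So the assumptions hold for both partitions, and BF stops at $\tau$.

BF obtains $\frac34-\zeta\tau$ under the null, and $\frac34-\zeta\tau+\zeta\ind\{\tau\ge k\}$ under the alternative. No exam does better on the same feedback sequence, which gives (a).

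No sequence begins with two different $\boldsymbol b$. A changed exam after a $0$ has divergence at most $768\Delta^2$ and null loss at least $\frac13$. A changed exam after a $1$ has divergence at most $48\zeta^2$ and null loss at least $\zeta$. So (b) holds with $\kappa=2304\Delta^2$.

For (c), take the plans that show $\boldsymbol b$ when the first $k-1$ feedbacks are $0$. On such feedback these plans lose at least $\zeta$ under the null, and all other plans lose at least $\zeta$ under the alternative. So we may take $\beta=\zeta(1-\theta)^Q$, and \eqref{eq:lb} gives $\Omega(|\cX|Q^2\Delta^{-2}\log n)$.

\smallskip
\emph{The stopping term for last-feedback cells.} Name two symbols $0$ and $\star$, and call the others \emph{test symbols}. Set the feedback before step $1$ to $0$. At an odd step $t<Q$ that follows a $0$, the feedback is a uniformly chosen test symbol with probability $\theta$, and $0$ otherwise. At all other steps a $0$ is followed by $0$. A test symbol or $\star$ is always followed by $\star$.

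Set $g=\frac14$ unless the materials are $1,\dots,t$ in this order. In that case the null values are
\begin{align}
g(t,\text{test})=\tfrac58-\Delta,\qquad
g(t,\star)=\begin{cases}\frac58,&t\text{ even},\\ \frac12,&t\text{ odd},\end{cases}\qquad
g(t,0)=\begin{cases}\frac38,&t<Q\text{ odd},\\ \frac38+\Delta,&t<Q\text{ even},\\ \frac58,&t=Q.\end{cases} \notag
\end{align}
The BF material leads by at least $\frac18$. The drift is $\Delta$ after a test symbol and $\pm\frac18$ after $\star$. After a $0$ it is at least $\min\{\Delta,\theta(\frac14-\Delta)-\Delta\}=\Delta$. BF always obtains the largest value, $\frac58$.

An alternative chooses a context, an odd $t<Q$ and a test symbol $a$, and raises $g(t,a)$ to $\frac58+\Delta$. The drift there becomes $-\Delta$, and the preceding drift increases. BF again obtains the largest value available on each feedback sequence. So the assumptions and (a) hold, and (b) holds with $\kappa=48\Delta$.

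For (c), take the plans that, on the feedback $(0,\dots,0,a)$, show $1,\dots,t$ and then give the exam. This works with $\beta=\Delta\theta(1-\theta)^Q/|\cA|$. Since $J=|\cX|\lfloor Q/2\rfloor(|\cA|-2)\ge|\cX|S/6$, \eqref{eq:lb} gives $\Omega(|\cX|S\Delta^{-1}\log n)$.

\smallskip
\emph{The stopping term for singleton cells.} Let the feedback be i.i.d.\ uniform. Set $g=\frac58-(Q-t)\Delta\ge\frac38$ for the material sequence $(1,\dots,t)$, and $g=\frac14$ for all others. An alternative chooses a context and a feedback sequence of length $Q-1$, and raises $g$ at that BF-ordered history to $\frac58+\Delta$. The assumptions and (a)--(c) follow as in the previous case, with $\kappa=48\Delta$, $\beta=\Delta|\cA|^{1-Q}\ge\Delta/S$ and $J=|\cX||\cA|^{Q-1}\ge|\cX|S/2$.

In all three constructions, the hypothesis on $n$ implies the condition in \eqref{eq:lb} when $C$ is large enough.
\end{IEEEproof}

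\section{Illustrative Results}

Table~\ref{tab:ill} evaluates the bounds for last-feedback cells and $\Delta=1/(64Q)$. This is the natural scale of the gap when all materials contribute comparably to the score. The entries follow from Theorems~\ref{thm:main} and~\ref{thm:lower}; we report no experiments. With three feedback symbols, the lower bound shows that the order in \eqref{eq:old} was already optimal. Richer feedback makes \eqref{eq:old} grow in proportion, while the optimal coefficient keeps the same order until $|\cA|$ reaches $Q^2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$|\cA|$ & $3$ & $Q$ & $Q^2$ & $Q^3$\\
\hline
Bound of \cite{etutor} & $Q^4$ & $Q^5$ & $Q^6$ & $Q^7$\\
Optimal & $Q^4$ & $Q^4$ & $Q^4$ & $Q^5$\\
\hline
\end{tabular}
\caption{Order of the coefficient of $\log n$ per context.}
\label{tab:ill}
\end{table}

At this gap the threshold on $n$ in Theorem~\ref{thm:lower} is polynomial. Beyond it, Theorems~\ref{thm:weights} and~\ref{thm:lower} determine the minimax regret under Assumptions~\ref{as:order}--\ref{as:strong} up to a constant factor.

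Singleton cells describe what happens under Assumption~\ref{as:order} alone. At the same gap, the optimal coefficient per context is then of order $Q^2/\Delta^2+|\cA|^{Q-1}/\Delta$. So any bound that is polynomial in $Q$, including \eqref{eq:old}, needs a restriction such as Assumption~\ref{as:sign} on how stopping depends on earlier feedback.

\section{Conclusion}

We have shown that the optimal coefficient of $\log n$ in the regret against the best-first tutor is of order $|\cX|(Q^2/\Delta^2+|\cA|Q/\Delta)$. A polynomial-time algorithm attains it without knowing the gap. We have not determined the best additive term in Theorem~\ref{thm:main}. WeightTutor removes that term under Assumption~\ref{as:strong}, but it keeps $2^S$ weights, and we leave open whether its guarantee can be reached in polynomial time.

\end{document}
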